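\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\var}{\mathit{var}}
\newcommand{\mix}{\mathit{mix}}
\newcommand{\side}{\mathit{side}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\cor}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Open Question}

\title{Validity is coNP-Complete for\\ Deterministic Weakly Decomposable Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic weakly decomposable circuits in negation normal form (d-wDNNF) were shown by de Colnet and Mengel to be strictly more succinct than d-DNNF. Such a circuit describes a family of pairwise disjoint subcubes. We ask how hard it is to tell whether these subcubes cover the whole cube, that is, whether the circuit is valid. For arithmetic circuits, this is the question whether some assignment has probability zero. We prove that validity is coNP-complete, although it is tractable for d-DNNF. The proof rests on a compilation result: the complement of \emph{every} CNF has a polynomial-size d-wDNNF once the CNF is extended by polynomially many redundant copies of its variables. We then locate the boundary of tractability. If the determinism of each $\lor$-node is witnessed by a clause of at most $k$ literals, then validity is in P for $k\le 2$, where model counting is already \#P-hard, and coNP-complete for $k\ge 3$. Finally, we show that the copies cannot be dispensed with. By a probabilistic construction, there are DNF on $n$ variables, of linear size and constant width, whose d-wDNNF all have size $2^{\Omega(n)}$.
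\end{abstract}

\section{Introduction}

Knowledge compilation obtains tractable queries by restricting the nodes of a circuit in negation normal form (NNF). Decomposability forbids the two sides of a conjunction to share variables, and it makes satisfiability and clausal entailment easy. Determinism forbids the two sides of a disjunction to share models. The two together make model counting easy, and with it validity~\cite{DM02}. \emph{Weak} decomposability allows a conjunction to share a variable provided that the variable appears with one polarity only. It was proposed for sum-product networks under the name consistency~\cite{PD11} and for NNF in the context of functional synthesis~\cite{ACGKS18}. In combination with determinism it is the standard condition under which one bottom-up pass finds a most probable assignment of a probabilistic circuit~\cite{CVV20}.

De Colnet and Mengel~\cite{dCM21} compared the classes defined by these restrictions and by smoothness. Up to polynomial equivalence, four classes of NNF remain in their map: DNNF, d-DNNF, wDNNF and d-wDNNF. The queries supported by the first two are classical~\cite{DM02}, and Illner and Ku\v{c}era~\cite{IK24} showed that wDNNF supports the same standard queries as DNNF. To our knowledge the fourth class has not been examined from this angle. We study its most basic query after satisfiability: \emph{can one decide efficiently whether a d-wDNNF is valid?} In the probabilistic setting, this asks whether a circuit whose maximum is easy to find can also be tested for zeros.

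The usual arguments do not settle the question in either direction. For d-DNNF, as for disjoint DNF~\cite{Iwama89} and unambiguous automata~\cite{SH85}, validity is decided by counting. But counting the models of a d-wDNNF is \#P-hard. For DNNF and wDNNF, hardness is inherited from DNF. But the terms of a DNF overlap, and making them disjoint with fresh selector variables does not preserve validity. A hardness proof must partition the complement of a set into subcubes without being able to tell whether that set is empty.

We show that this can be done. Given any CNF, we add variables that are constrained to be copies of its literals, and we construct in polynomial time a d-wDNNF for the complement of the resulting function (Theorem~\ref{thm:repetition}). The copies are attached to the original variables by chains of equivalences, arranged so that violating any one clause breaks all chains at once. It follows that validity, implicant checking, equivalence and entailment are coNP-complete for d-wDNNF. Unless $\mathrm{P}=\mathrm{NP}$, determinism thus adds none of the standard queries to those supported by wDNNF.

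Determinism is a semantic property, but our hard instances have it for a simple reason. At each $\lor$-node there is a clause of at most three literals that holds on one side and fails on the other. We prove that three is the exact threshold: with clauses of at most two literals, validity is decidable in polynomial time (Theorem~\ref{thm:dichotomy}). The algorithm does not count. It reduces validity to 2-SAT and graph reachability.

Last, we prove that the compilation result fails without copies: some DNF on $n$ variables, of linear size and constant width, require d-wDNNF of size $2^{\Omega(n)}$ (Theorem~\ref{thm:lower}). The separation of DNNF from d-wDNNF in~\cite{dCM21} has order $2^{\Omega(\sqrt n)}$ and is not given by a DNF. Even against the smaller class d-DNNF, unconditional lower bounds for DNF are very recent. Van Bremen and Pote~\cite{vBP26} give a superpolynomial bound, which also allows internal negations. Mengel and Vinall-Smeeth~\cite{MV26} give a bound of $2^{\Omega(\sqrt n)}$ for an explicit monotone 3-DNF on $n$ variables. As we will see, their formula has polynomial-size d-wDNNF. Our bound has a linear exponent and holds against d-wDNNF, at the price of a random construction and a large constant width. Its main new ingredient is a decomposition of any d-wDNNF into d-DNNF indexed by sets of variables.

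\section{Preliminaries}

\subsection{Circuits and Their Restrictions}

We use the conventions of~\cite{dCM21}. An NNF is a directed acyclic graph with one source. Its sinks carry literals or the constants $0$ and $1$. Every other node $g$ is a $\land$-node or a $\lor$-node and has two successors $g_l$ and $g_r$. The size $|C|$ of an NNF $C$ is its number of nodes. We identify a node with the $0/1$-valued function it computes, and $C$ with its source. The circuit is \emph{valid} if it computes the constant $1$.

A literal \emph{appears under} $g$ if it labels a sink reachable from $g$, and $\var(g)$ is the set of variables of these literals. A variable of $\var(g)$ is \emph{mixed} under $g$ if both its literals appear under $g$, and \emph{pure} under $g$ otherwise. We write $\mix(g)$ for the set of mixed variables.

\begin{definition}
A $\land$-node $g$ is \emph{decomposable} if $\var(g_l)\cap\var(g_r)$ is empty, and \emph{weakly decomposable} if all variables of this intersection are pure under $g$. A $\lor$-node $g$ is \emph{deterministic} if $g_l\land g_r$ is unsatisfiable.
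\end{definition}

A DNNF (resp.\ wDNNF) is an NNF whose $\land$-nodes are all decomposable (resp.\ weakly decomposable). The prefix d- indicates that all $\lor$-nodes are deterministic. Monotone arithmetic circuits (AC) have $\times$ and $+$ in place of $\land$ and $\lor$, and may use any non-negative constants. The restrictions carry over, a $+$-node being deterministic if its successors are never both non-zero.

Clauses and terms never contain complementary literals. The length $\|F\|$ of a CNF $F$ is its number of clauses plus its number of literal occurrences. \emph{Conditioning} on a term replaces the literals on its variables by the corresponding constants. In a CNF, we then delete satisfied clauses and false literals.

\subsection{Clausal Entailment}

The following known fact is what makes weak decomposability useful. A proof is included in the appendix.

\begin{lemma}\label{lem:glue}
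Let $F_1,\dots,F_r$ be NNF such that every variable appearing in two of them is pure in $F_1\land\dots\land F_r$. This conjunction implies a clause $c$ if and only if some $F_i$ implies $c$.
\end{lemma}

A $\lor$-node implies $c$ exactly when both its successors do. So one bottom-up pass finds all nodes of a wDNNF that imply a given clause. With the empty clause, it finds the unsatisfiable nodes. If the source is satisfiable, we can bypass every $\lor$-node that has an unsatisfiable successor and discard the nodes that become unreachable. The remaining nodes are satisfiable and keep their functions. We call the resulting wDNNF \emph{reduced}.

\subsection{Separated Circuits}

\begin{definition}
A clause $\gamma$ \emph{separates} a $\lor$-node if one successor implies $\gamma$ and the other implies $\neg\gamma$. A wDNNF is \emph{$k$-separated} if each of its $\lor$-nodes is separated by a clause of at most $k$ literals.
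\end{definition}

Every $k$-separated wDNNF is a d-wDNNF. A decision node $(x\land g)\lor(\overline x\land h)$ is separated by the clause $x$. For fixed $k$, one can recognize $k$-separated wDNNF and find their separators in polynomial time. Indeed, there are polynomially many candidates $\gamma$, and implying $\neg\gamma$ means implying at most $k$ unit clauses.

Reduction and conditioning preserve $k$-separation. For conditioning, note that if $\gamma$ becomes true, then one successor becomes unsatisfiable and the empty clause is a separator. Otherwise what remains of $\gamma$ is a separator.

\section{Complementing CNF with Repeated Variables}

\begin{definition}
Let $\varphi$ be a CNF on variables $Y$. A \emph{repetition} of $\varphi$ is a function
\[
\varphi\land\bigwedge_{z\in Z}\bigl(z\leftrightarrow\rho(z)\bigr),
\]
where $Z$ is a set of fresh variables and each $\rho(z)$ is a literal on $Y$.
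\end{definition}

Each model of $\varphi$ extends to exactly one model of the repetition, and there are no other models.

\begin{theorem}\label{thm:repetition}
Let $k\ge3$ and let $\varphi$ be a CNF with $L\ge1$ literal occurrences, whose clauses have between $1$ and $k$ literals. One can construct, in time polynomial in $L$, a $k$-separated wDNNF of size $O(L^4)$ whose negation is a repetition of $\varphi$. The bounds on time and size do not depend on $k$.
\end{theorem}

The proof is completed in Section~\ref{sec:proofrep}. We first describe the compilation method, and then the repetition to which it is applied.

\subsection{Compiling CNF with Pure Variables}\label{sec:compile}

\begin{definition}
A sequence $v_1,\dots,v_N$ of distinct variables is an \emph{admissible order} for a CNF $F$ if
\begin{itemize}
\item every variable of $F$ outside the sequence is pure in $F$, and
\item every clause has at most one literal on such a variable, called its \emph{outer literal}.
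\end{itemize}
A clause is \emph{open at} $i$ if it has a variable among $v_1,\dots,v_i$ and a variable among $v_{i+1},\dots,v_N$. The \emph{state} of an assignment to $v_1,\dots,v_i$ is the set of clauses open at $i$ in which it makes some literal true. The \emph{width} of the order is the largest number of states at any position $i$.
\end{definition}

The next lemma is the usual construction of an OBDD from a CNF of small cutwidth~\cite{HD04}, except that we never branch on the variables outside the sequence.

\begin{lemma}\label{lem:width}
Given a CNF $F$ and an admissible order of length $N\ge1$ and width $W$, one can construct an equivalent $1$-separated wDNNF of size $O(W(N+\|F\|))$ in time polynomial in $W$, $N$ and $\|F\|$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a state at position $i$. Take the clauses outside $\sigma$ that contain some $v_j$ with $j>i$, and delete their literals on $v_1,\dots,v_i$. We build a node $g_{i,\sigma}$ computing their conjunction.

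Set $g_{N,\emptyset}=1$. For $i<N$, the state $\sigma$ and a value $b$ for $v_{i+1}$ determine the next state $\sigma_b$. Consider the clauses outside $\sigma$ whose last variable in the sequence is $v_{i+1}$ and that are not satisfied by $v_{i+1}=b$. Let $\tau_b$ be the conjunction of their outer literals, or $0$ if one of them has no outer literal. We can then set
\[
g_{i,\sigma}=(\overline{v_{i+1}}\land\tau_0\land g_{i+1,\sigma_0})\lor(v_{i+1}\land\tau_1\land g_{i+1,\sigma_1}).
\]
The clauses with no variable in the sequence have at most one literal. Conjoining them with $g_{0,\emptyset}$ gives $F$.

All $\lor$-nodes are decision nodes. The successors of a $\land$-node share only variables outside the sequence, and these are pure in the whole circuit. Each clause contributes to the conjunctions $\tau_b$ at one position only, which gives the size bound. The states are generated from left to right.
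\end{proof}

To complement a list of clauses $\Gamma=\gamma_1\land\dots\land\gamma_m$, we split on the first false clause, as in the sum-of-disjoint-products method~\cite{Abraham79}:
\[
\neg\Gamma\equiv\bigvee_{s=1}^m\Gamma_s,\qquad\text{where }\ \Gamma_s=\gamma_1\land\dots\land\gamma_{s-1}\land\neg\gamma_s .
\]

\begin{lemma}\label{lem:first}
Let $k\ge1$ and suppose that all clauses of $\Gamma$ have at most $k$ literals. Given $1$-separated wDNNF $D_1,\dots,D_m$ with $D_s\land\neg\gamma_s\equiv\Gamma_s$, one can construct in polynomial time a $k$-separated wDNNF for $\neg\Gamma$ of size $O(\|\Gamma\|+\sum_s|D_s|)$.
\end{lemma}

\begin{proof}
Condition $D_s$ on the term $\neg\gamma_s$ and conjoin the result with this term. The new conjunctions are decomposable, so we obtain a $1$-separated wDNNF $D'_s$ for $\Gamma_s$. In $D'_1\lor(D'_2\lor(\dots\lor D'_m))$, the $s$-th new $\lor$-node is separated by $\gamma_s$.
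\end{proof}

As an example, take $\Gamma=\bigwedge_{i,j\le n}(\overline{x_i}\lor\overline{z_{ij}}\lor\overline{y_j})$. For every subset of its clauses, the order $x_1,z_{11},\dots,z_{1n},x_2,z_{21},\dots,z_{nn}$ is admissible and has width at most $2$. So the DNF $\bigvee_{i,j}x_i\land z_{ij}\land y_j$ has a d-wDNNF of size $O(n^4)$. This is the formula that requires exponential d-DNNF by~\cite{MV26}.

\subsection{Chains and Switches}

Let $\varphi$ be as in Theorem~\ref{thm:repetition}, let $Y$ be the set of variables occurring in it, and let $E$ be its set of literal occurrences. Write $\ell_e$ for the literal at $e\in E$. For each $e$ we introduce two fresh variables $p_e$ and $q_e$, called \emph{controls}.

Consider a clause $c$ of $\varphi$ with occurrences $e_1,\dots,e_w$, and abbreviate $p_{e_r}$ and $q_{e_r}$ to $p_r$ and $q_r$. The \emph{control clauses} of $c$ are
\begin{align*}
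A^c_r&=p_1\lor\dots\lor p_r\lor q_r &&(1\le r<w),\\
A^c_w&=p_1\lor\dots\lor p_w,\\
B^c_r&=p_r\lor q_r &&(1\le r\le w).
\end{align*}
The clauses $A^c_w$ and $B^c_1,\dots,B^c_w$ are the \emph{switches} of $c$. The clauses $A^c_r$ with $r<w$ are logically redundant and serve only to refine the case distinction of Lemma~\ref{lem:first}. Number the switches of all clauses of $\varphi$ as $S_1,\dots,S_M$. We have $M\le2L$, and the switches have $3L$ literal occurrences in total.

For each $e\in E$ we introduce a \emph{chain} of fresh variables $u_{e,1},\dots,u_{e,M}$, and we let $u_{e,0}$ stand for the literal $\ell_e$. For $1\le i\le M$, \emph{layer} $i$ consists of the constraints
\[
t\rightarrow(u_{e,i-1}\leftrightarrow u_{e,i})\qquad\text{for all }e\in E\text{ and all controls }t\text{ in }S_i,
\]
each written as two clauses of three literals. Thus the $i$-th link of \emph{every} chain is enforced when $S_i$ is true, and released when $S_i$ is false. The \emph{end clauses} are
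\[
p_e\rightarrow u_{e,M}\qquad\text{and}\qquad q_e\rightarrow\neg u_{e,M}\qquad\text{for all }e\in E.
\]
Layer clauses and end clauses are together called \emph{chain clauses}. Each of them contains exactly one control, and this control is negated.

The list $\Gamma$ starts with all chain clauses, in any order. It continues, for each clause $c$ of $\varphi$ in turn, with
\[
A^c_1,\ B^c_1,\ A^c_2,\ B^c_2,\ \dots,\ A^c_w,\ B^c_w .
\]
When $w\ge 2$ the first two entries are the same clause, and we keep both. The number of variables and the length of $\Gamma$ are $O(L^2)$, and its clauses have at most $k$ literals.

\begin{lemma}\label{lem:isrep}
$\Gamma$ is equivalent to a repetition of $\varphi$.
\end{lemma}

\begin{proof}
In a model of $\Gamma$ all switches are true, so $u_{e,i}=\ell_e$ for all $e$ and $i$. The end clauses and the switch $p_e\lor q_e$ then force $p_e=\ell_e$ and $q_e=\neg\ell_e$. Under these equalities, each $A^c_w$ is equivalent to $c$ and all other clauses of $\Gamma$ are true.
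\end{proof}

\subsection{Proof of Theorem~\ref{thm:repetition}}\label{sec:proofrep}

Each $\Gamma_s$ is easy for one of two reasons. If the first false clause is a chain clause, then no control clause has been asserted, so the controls are pure. If it is a control clause, then some switch is false, and this disconnects the ends of the chains from $Y$.

\begin{lemma}\label{lem:pieces}
For every position $s$ in $\Gamma$, one can compute in polynomial time a CNF $F$ of length $O(L^2)$ with $F\land\neg\gamma_s\equiv\Gamma_s$, together with an admissible order for $F$ of length $O(L^2)$ and width at most $8$.
\end{lemma}

\begin{proof}
For $0\le j\le M$, define a sequence $O_j$ as follows. For each $y\in Y$ in turn, list $y$, and then list $u_{e,1},\dots,u_{e,j}$ for each occurrence $e$ of $y$ or $\overline y$ in turn.

\medskip\noindent\emph{Case 1: $\gamma_s$ is a chain clause.}
Take $F=\gamma_1\land\dots\land\gamma_{s-1}$ and the order $O_M$. The variables outside the order are the controls, so the order is admissible. An open clause is a layer clause of which exactly one variable has been read. That variable is either the last one read or the most recent variable of $Y$. The values of these two variables determine the state, so the width is at most $4$.

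\medskip\noindent\emph{Case 2: $\gamma_s$ is the entry $A^c_r$ or the entry $B^c_r$.}
Let $w$ be the number of literals of $c$. The clause $\gamma_s$ contains a switch $S_j$, namely itself if it is $A^c_w$, and $B^c_r$ otherwise. Let $K$ be the conjunction of the control clauses that precede position $s$. Call a control \emph{active} if it occurs in $K$ but not in $\gamma_s$.

We claim that $K\land\neg\gamma_s$ implies every switch that contains an active control. The switches of the clauses of $\varphi$ before $c$ belong to $K$. The switches of the clauses after $c$ contain no active control. For the switches of $c$ there are two possibilities.
\begin{itemize}
\item If $\gamma_s$ is the entry $A^c_r$, then the active controls of $c$ are $q_1,\dots,q_{r-1}$. The switches containing them are $B^c_1,\dots,B^c_{r-1}$, which belong to $K$.
\item If $\gamma_s$ is the entry $B^c_r$, then the active controls of $c$ are $p_1,q_1,\dots,p_{r-1},q_{r-1}$. Besides $B^c_1,\dots,B^c_{r-1}$, only the switch $A^c_w$ can contain one of them. Now $K$ contains $A^c_r$, and $A^c_r\land\neg B^c_r$ implies $p_1\lor\dots\lor p_{r-1}$, hence $A^c_w$.
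\end{itemize}
This proves the claim.

Start from $\gamma_1\land\dots\land\gamma_{s-1}$. For each $i$ such that $S_i$ contains an active control, replace layer $i$ by the unconditional equivalences $u_{e,i-1}\leftrightarrow u_{e,i}$ for $e\in E$, each written as two clauses. Then condition on $\neg\gamma_s$, and call the result $F$. By the claim, $F\land\neg\gamma_s\equiv\Gamma_s$. Moreover:
\begin{itemize}
\item[(a)] Layer $j$ has disappeared. It was not replaced, and all controls of $S_j$ have been set to $0$.
\item[(b)] An active control occurs only in its own end clause and in the remainders of the clauses of $K$. These remainders contain only active controls.
\item[(c)] The other controls occur only negatively, and no clause contains two of them.
\end{itemize}

The order has two parts. The first is $O_{j-1}$. The second has one block for each $e\in E$, following the order in which the occurrences are written in $\varphi$. The block of $e$ is $u_{e,j},\dots,u_{e,M}$, followed by $p_e$ if it is active, and then by $q_e$ if it is active. By (c), the order is admissible. By (a) and (b), no clause has variables in both parts. In the first part there are therefore at most four states, as in Case 1.

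Now suppose that the last variable read lies in the block of an occurrence $e$ of a clause $c'$. By (b), every open clause is of one of three kinds.
\begin{itemize}
\item It comes from a layer or is an end clause, and it concerns the chain of $e$. Its only variable read so far is the most recent chain variable.
\item It is the remainder of $p_e\lor q_e$. Its only variable read so far is $p_e$.
\item It is the remainder of some $A^{c'}_{r'}$. If it contains a control $q_{r'}$, then this is its last variable and is still unread. Its variables read so far are thus exactly the active $p$-controls of $c'$ read so far.
\end{itemize}
Hence three bits determine the state: the most recent chain variable, the value of $p_e$ if it has been read, and the disjunction of the $p$-controls of $c'$ read so far. The width is at most $8$.
\end{proof}

By Lemmas~\ref{lem:width} and~\ref{lem:pieces}, each of the $O(L^2)$ positions $s$ has a $1$-separated wDNNF $D_s$ of size $O(L^2)$ with $D_s\land\neg\gamma_s\equiv\Gamma_s$. Lemma~\ref{lem:first} combines them into a $k$-separated wDNNF of size $O(L^4)$ for $\neg\Gamma$. Together with Lemma~\ref{lem:isrep}, this proves Theorem~\ref{thm:repetition}.

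\section{The Complexity of Validity}

\begin{theorem}\label{thm:dichotomy}
Validity of $k$-separated wDNNF is decidable in polynomial time for $k\le2$, and is coNP-complete for every fixed $k\ge3$.
\end{theorem}

Table~\ref{tab:queries} places the theorem among known results. Counting is hard already for $k=1$. Indeed, for a monotone 2-CNF whose graph is bipartite, one side of the graph forms an admissible order of width $1$, so Lemma~\ref{lem:width} applies. Counting the models of such formulas is \#P-complete~\cite{PB83}.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Class & Clausal entailment & Validity & Counting\\
\midrule
d-DNNF & polynomial & polynomial & polynomial\\
$1$- or $2$-separated wDNNF & polynomial & \textbf{polynomial} & \#P-hard\\
$3$-separated wDNNF & polynomial & \textbf{coNP-complete} & \#P-hard\\
d-wDNNF & polynomial & \textbf{coNP-complete} & \#P-hard\\
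DNNF, wDNNF & polynomial & coNP-complete & \#P-hard\\
\bottomrule
\end{tabular}
\caption{Complexity of three queries. The entries in bold follow from Theorem~\ref{thm:dichotomy}.}\label{tab:queries}
\end{table}

\subsection{Hardness and Its Consequences}

A falsifying assignment certifies that a circuit is not valid, so validity is in coNP. Theorem~\ref{thm:repetition} turns a 3-CNF $\varphi$ into a $3$-separated wDNNF whose falsifying assignments are in bijection with the models of $\varphi$. The circuit is valid exactly when $\varphi$ is unsatisfiable. This proves Theorem~\ref{thm:dichotomy} for $k\ge3$.

As usual for semantic classes, the input in the next statement is promised to be deterministic. The hard instances are $3$-separated, so for them the promise can be checked in polynomial time.

\begin{corollary}
The following problems are coNP-complete.
\begin{itemize}
\item For d-wDNNF: validity, deciding whether a term implies a circuit, and equivalence and entailment between two circuits.
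\item For deterministic weakly decomposable monotone AC with rational constants: deciding whether the circuit is non-zero on every assignment.
\end{itemize}
\end{corollary}

\begin{proof}
Validity is the special case of the other Boolean problems in which the term is empty or the first circuit is the constant $1$. Replacing $\land$ by $\times$ and $\lor$ by $+$ in a d-wDNNF gives a deterministic weakly decomposable monotone AC for the same $0/1$-valued function, which proves hardness for AC. In every case, one assignment certifies a negative answer. For a monotone AC, checking it only requires propagating which nodes are zero.
\end{proof}

So, unless $\mathrm{P}=\mathrm{NP}$, the only queries of~\cite{DM02} that d-wDNNF supports are those it inherits from wDNNF~\cite{IK24}: consistency, clausal entailment and model enumeration. Under the same assumption, the minimum of a deterministic weakly decomposable monotone AC cannot be approximated within any factor in polynomial time, whereas its maximum is computed exactly in one pass.

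In our circuits only controls are shared at $\land$-nodes, and always negatively. Hardness therefore holds already within the negative wDNNF of Illner~\cite{Illner25} and, after negating the controls, within the positive ones.

\subsection{An Algorithm for 2-Separated Circuits}

Let $C$ be a $2$-separated wDNNF. An unsatisfiable circuit is not valid, so we may assume that $C$ is satisfiable and reduced. We will use the following observation.
\begin{quote}
$(\ast)$\quad If a node $g$ implies a clause $c$, and a literal $\ell$ of $c$ does not appear under $g$, then $g$ implies $c$ with $\ell$ deleted.
\end{quote}
It holds because making $\ell$ false in a model of $g$ yields another model of $g$.

For a node $g$, let $H(g)$ be the conjunction of all clauses of at most two literals that are implied by $g$ and whose literals all appear under $g$. By $(\ast)$, $H(g)$ implies every clause of at most two literals that $g$ implies.

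For each $\lor$-node $g$, fix a separator $\gamma$ of minimum size. For a successor $h$ of $g$, let $\kappa(g,h)$ be whichever of $\gamma$ and $\neg\gamma$ is implied by $h$. This is a 2-CNF, and
\begin{equation}\label{eq:kappa}
h\equiv g\land\kappa(g,h).
\end{equation}
All literals of $\gamma$ appear under $g$, by $(\ast)$ and minimality. Their negations also appear under $g$, since a satisfiable successor implies them. So $H(g)\land\kappa(g,h)$ contains only literals that appear under $g$.

Let $\pi$ be a path from the source to a node $g$. Let $P(\pi)$ be the conjunction of the formulas $\kappa$ on the edges of $\pi$ that leave $\lor$-nodes. For each edge of $\pi$ that leaves a $\land$-node, call the other successor of that node a \emph{side node} of $\pi$. Let $\side(\pi)$ be the conjunction of the side nodes. By~\eqref{eq:kappa} and induction on the length of $\pi$,
\begin{equation}\label{eq:path}
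C\land P(\pi)\equiv g\land\side(\pi).
\end{equation}

Lemma~\ref{lem:glue} applies to the list formed by the side nodes, in path order, followed by $g$. To see this, let $x$ appear in two members of the list, and consider the $\land$-node at which the first member containing $x$ branches off. Both successors of that node contain $x$, so $x$ is pure under it, and all members containing $x$ lie under it. The lemma still applies when $g$ is replaced by a formula whose literals all appear under $g$.

\begin{definition}
An \emph{obstruction} consists of a $\lor$-node $g$, a successor $h$ of $g$ and a clause $c$ of $H(h)$ such that
\begin{itemize}
\item[(i)] $H(g)\land\kappa(g,h)$ does not imply $c$, and
\item[(ii)] some path from the source to $g$ has no side node that implies $c$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:obstruction}
$C$ is valid if and only if $H(C)$ has no clause and there is no obstruction.
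\end{lemma}

\begin{proof}
Suppose that $C$ is valid. Then $H(C)$ has no clause. Assume that $(g,h,c)$ is an obstruction and let $\pi$ be a path as in (ii). By~\eqref{eq:path}, $g\land\side(\pi)$ is equivalent to the 2-CNF $P(\pi)$. By Lemma~\ref{lem:glue}, each clause of $P(\pi)$ is implied by a side node or by $g$, and in the latter case also by $H(g)$. Therefore
\[
H(g)\land\side(\pi)\ \models\ P(\pi)\ \models\ g .
\]
With~\eqref{eq:kappa}, it follows that $H(g)\land\kappa(g,h)\land\side(\pi)$ implies $h$, and hence $c$. By Lemma~\ref{lem:glue} again, $c$ is implied by $H(g)\land\kappa(g,h)$ or by a side node. This contradicts (i) or the choice of $\pi$.

Conversely, suppose that $H(C)$ has no clause and that there is no obstruction. We show by induction that, for every path $\pi$ from the source to a node $g$, the formula $P(\pi)$ implies $H(g)$, as well as $H(g')$ for every side node $g'$. This holds for the path of length $0$.

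If $g$ is a $\land$-node, then $g$ implies both its successors. So $H(g)$ implies $H(g_l)$ and $H(g_r)$, and the statement holds for both extensions of $\pi$. If $g$ is a $\lor$-node, let $h$ be a successor and $c$ a clause of $H(h)$. If a side node $g'$ of $\pi$ implies $c$, then $P(\pi)\models H(g')\models c$. Otherwise (ii) holds, so (i) fails, and
\[
P(\pi)\land\kappa(g,h)\ \models\ H(g)\land\kappa(g,h)\ \models\ c .
\]
This completes the induction.

Assume now that an assignment $a$ falsifies $C$. We descend from the source through nodes that are false under $a$. At a $\land$-node, take a false successor. At a $\lor$-node $g$, both successors are false, and we take the successor $h$ for which $a$ satisfies $\kappa(g,h)$. The resulting path $\pi$ ends in a false sink, which is a literal $\ell$ because $C$ is reduced. But $a$ satisfies $P(\pi)$, and $P(\pi)\models H(\ell)\models\ell$. This is a contradiction.
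\end{proof}

The formulas $H(g)$ are computable in polynomial time, and there are polynomially many triples $(g,h,c)$. Condition (i) is an instance of 2-SAT. To test (ii), delete each edge from a $\land$-node to one of its successors whenever the other successor implies $c$, and check whether $g$ is still reachable from the source. Lemma~\ref{lem:obstruction} thus gives a polynomial-time algorithm, and Theorem~\ref{thm:dichotomy} is proved.

Since conditioning preserves $2$-separation, the algorithm also decides whether a term implies a $2$-separated wDNNF. It does not compare two circuits.

\begin{question}
Is equivalence of $1$-separated wDNNF decidable in randomized polynomial time?
\end{question}

\section{Lower Bounds without Repetition}

The complement of a CNF is a DNF. So if the copies could be omitted from Theorem~\ref{thm:repetition}, every DNF would have a small d-wDNNF. In this section we rule this out.

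\begin{theorem}\label{thm:lower}
There is a constant $w$ such that, for all large enough $n$, some DNF on $n$ variables, with $O(n)$ terms of at most $w$ literals each, has no d-wDNNF of size less than $2^{n/64}$.
\end{theorem}

\subsection{From d-wDNNF to Sums of d-DNNF}

Let $X$ be a set of $n\ge2$ variables. A \emph{balanced rectangle} is a product $\alpha\cdot\beta$ of $0/1$-valued functions of variables $A$ and $B$, respectively, where $(A,B)$ is a partition of $X$ with $|A|,|B|\ge n/3$.

\begin{theorem}[\cite{BCMS16}]\label{thm:rectangles}
The function computed by a d-DNNF $D$ over $X$ is a sum of $O(|D|)$ balanced rectangles.
\end{theorem}

To use this theorem for a d-wDNNF $C$ over $X$, we first have to remove the shared variables. De Colnet and Mengel do so when all terms of the circuit have the same variables~\cite[Proposition~3 and Lemma~5]{dCM21}. To handle arbitrary circuits, we choose in each term one model, its \emph{anchor}, and we sort all models by how they differ from their anchor.

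Let $\sigma_g$ be the assignment to the pure variables of a node $g$ that makes their literals true. We define a list of \emph{anchored terms} $(T,a)$ of $g$, where $T$ is a term and $a$ is an assignment to $\var(g)$ that satisfies $T$ and extends $\sigma_g$.
\begin{itemize}
\item The sink $0$ has no anchored term. The sink $1$ has the empty term, with the empty assignment. A sink $\ell$ has the term $\ell$, with the assignment that satisfies it.
\item A $\land$-node has $(T\land T',a\cup a')$ for all anchored terms $(T,a)$ of $g_l$ and $(T',a')$ of $g_r$. The shared variables are pure under $g$, so $a$ and $a'$ agree on them.
\item A $\lor$-node has the anchored terms of both its successors. An anchor from the successor $h$ is extended to $\var(g)\setminus\var(h)$ by $\sigma_g$ on the variables pure under $g$, and by $0$ on the others.
\end{itemize}
A variable that is pure under $g$ is pure, with the same polarity, under every successor that contains it. So the new anchors do extend $\sigma_g$. At the source, we extend all anchors to $X$ by $0$.

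By determinism and induction, every node is the arithmetic sum of its listed terms. In particular, the terms of $C$ have pairwise disjoint sets of models.

For $Z\subseteq X$, let $a\oplus Z$ be the assignment $a$ with the variables of $Z$ flipped. Let $f_Z$ be the indicator function of the set
\[
\{\,a\oplus Z \mid (T,a)\text{ is an anchored term of }C\text{ and }\var(T)\cap Z=\emptyset\,\}.
\]

\begin{proposition}\label{prop:anchors}
We have $C=\sum_{Z\subseteq X}f_Z$, and every $f_Z$ has a d-DNNF of size $O(n|C|)$.
\end{proposition}

\begin{proof}
Each model of $C$ satisfies exactly one anchored term $(T,a)$. It equals $a\oplus Z$ for exactly one set $Z$, and this set avoids $\var(T)$. Conversely, $a\oplus Z$ satisfies $T$ whenever $Z$ avoids $\var(T)$. This proves the identity.

Fix $Z$. For each node $g$ we build a d-DNNF $g^Z$ over $\mix(g)$. Its models will be the restrictions to $\mix(g)$ of the anchors of those terms of $g$ that avoid $Z$.

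For a sink, $\mix(g)$ is empty and $g^Z$ is a constant. For a $\land$-node, weak decomposability implies that $\mix(g)$ is the disjoint union of $\mix(g_l)$ and $\mix(g_r)$. We set $g^Z=g_l^Z\land g_r^Z$, which is decomposable.

Let $g$ be a $\lor$-node and $h$ a successor. All anchors of $g$ that come from $h$ agree on $\mix(g)\setminus\mix(h)$, since there they equal $\sigma_h$ inside $\var(h)$ and $0$ outside. Let $\theta_h$ be the term that prescribes these values, and set
\[
g^Z=(g_l^Z\land\theta_{g_l})\lor(g_r^Z\land\theta_{g_r}).
\]
The conjunctions are decomposable. A common model of the two sides, extended by $\sigma_g$, would be an anchor coming from $g_l$ and also an anchor coming from $g_r$. It would then satisfy $g_l\land g_r$, which is impossible. So the disjunction is deterministic.

Finally, all anchors of $C$ agree outside $\mix(C)$. Conjoin $C^Z$ with the term that prescribes these values, and exchange $x$ and $\overline x$ for all $x\in Z$. The result computes $f_Z$ and has $O(n)$ nodes for each node of $C$.
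\end{proof}

\subsection{Correlation with a Sparse Quadratic Form}

Proposition~\ref{prop:anchors} has too many summands to be used directly. We apply Theorem~\ref{thm:rectangles} only for small sets $Z$. Large sets $Z$ arise only in terms that leave many variables free, and we use a quadratic form that is nearly unbiased on every such term. Let $d=8\cdot300^2$.

\begin{lemma}\label{lem:graph}
For all large enough $n$, there is a graph $G$ on $X$ with at most $dn$ edges and the following property. For all disjoint $A,B\subseteq X$ with $|A|=|B|\ge n/300$, the $A\times B$ submatrix of the adjacency matrix has rank at least $|A|/2$ over $\mathbb F_2$.
\end{lemma}

Fix such a graph. For an assignment $b$ to $X$, let $Q(b)$ be the sum modulo $2$ of $b(x)b(y)$ over all edges $xy$ of $G$. For a complex-valued function $f$ of $X$, put
\[
\cor f=2^{-n}\sum_b f(b)\,(-1)^{Q(b)} .
\]

\begin{lemma}\label{lem:lindsey}
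Let $T$ be a term and let $(A,B)$ be a partition of $X\setminus\var(T)$ with $|A|,|B|\ge r\ge n/300$. Let $\alpha$ and $\beta$ be complex-valued functions of $A$ and $B$, respectively, of modulus at most $1$. Then $|\cor{T\alpha\beta}|\le2^{-r/4}\,2^{-|\var(T)|}$.
\end{lemma}

The first lemma is a union bound of the kind used for the rank-width of random graphs~\cite{LLO12}, and the second is a form of Lindsey's lemma. Both are proved in the appendix.

\begin{proposition}\label{prop:correlation}
For all large enough $n$, every d-wDNNF $C$ over $X$ satisfies
\[
|\cor C|\le O(n|C|)\,2^{-n/60}+(n+1)\,2^{-n/1200}.
\]
\end{proposition}

\begin{proof}
Let $r=\lceil n/300\rceil$. We split the sum in Proposition~\ref{prop:anchors} according to whether $|Z|<2r$.

For large $n$, the inequality $|Z|<2r$ implies $|Z|\le n/128$. The binary entropy of $1/128$ is less than $1/15$, so there are at most $2^{n/15}$ such sets. By Proposition~\ref{prop:anchors} and Theorem~\ref{thm:rectangles}, each $f_Z$ is a sum of $O(n|C|)$ balanced rectangles $R$. Lemma~\ref{lem:lindsey}, applied with the empty term, gives $|\cor R|\le2^{-n/12}$. The small sets therefore contribute at most $O(n|C|)\,2^{n/15-n/12}$ in absolute value. This is the first summand of the bound.

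For the other sets, writing $\dist$ for Hamming distance, we have
\[
\sum_{|Z|\ge2r}f_Z(b)=\sum_{(T,a)}T(b)\cdot[\dist(a,b)\ge2r],
\]
where $(T,a)$ ranges over the anchored terms of $C$. Only terms with $|X\setminus\var(T)|\ge2r$ contribute. Fix such a term and partition $X\setminus\var(T)$ into sets $A$ and $B$ of size at least $r$.

Let $\omega$ be a primitive $(n+1)$-th root of unity. By Fourier inversion, there are coefficients $\lambda_0,\dots,\lambda_n$ of modulus at most $1$ such that $[x\ge2r]=\sum_j\lambda_j\omega^{jx}$ for all $x\in\{0,\dots,n\}$. A model $b$ of $T$ agrees with $a$ on $\var(T)$. On these models, $\omega^{j\dist(a,b)}$ is thus the product of a function of $A$ and a function of $B$, both of modulus $1$. By Lemma~\ref{lem:lindsey}, the term contributes at most $(n+1)\,2^{-r/4}\,2^{-|\var(T)|}$ in absolute value.

The terms have disjoint sets of models, so $\sum_T2^{-|\var(T)|}\le1$. Since $r/4\ge n/1200$, we obtain the second summand.
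\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It remains to find a small DNF $f$ for which $|\cor f|$ is large. As in the discrepancy argument of~\cite{MV26}, see also~\cite{Sauerhoff03}, we take the complement of a dense set on which the sign is constant.

Let $m=\lceil n/2400\rceil$. Partition the edges of $G$ into $m$ groups of at most $2400d$ edges each. Accordingly, $Q=Q_1+\dots+Q_m$ over $\mathbb F_2$, and each $Q_i$ depends on at most $w=4800d$ variables. Let $(\varepsilon_1,\dots,\varepsilon_m)$ be a most frequent value of $(Q_1,\dots,Q_m)$, and define
\[
f=\bigvee_{i=1}^m\,[Q_i\ne\varepsilon_i].
\]
This function has a DNF with at most $2^wm=O(n)$ terms of at most $w$ literals each.

The zeros of $f$ make up at least a $2^{-m}$ fraction of all assignments, and $Q$ is constant on them. So $|\cor{1-f}|\ge2^{-m}$. The constant $1$ is a balanced rectangle, so $|\cor1|\le2^{-n/12}$. Hence $|\cor f|\ge2^{-m}-2^{-n/12}$.

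Let $C$ be a d-wDNNF for $f$. For large $n$, both $2^{-n/12}$ and $(n+1)2^{-n/1200}$ are at most $2^{-m-2}$. Proposition~\ref{prop:correlation} then gives $O(n|C|)\,2^{-n/60}\ge2^{-m-1}$, that is,
\[
|C|=\Omega\bigl(2^{\,n/60-n/2400}/n\bigr).
\]
Since $1/60-1/2400>1/64$, Theorem~\ref{thm:lower} follows.

Theorems~\ref{thm:repetition} and~\ref{thm:lower} leave a gap between no copies and polynomially many.

\begin{question}
Does every CNF have a repetition, with a constant number of copies per literal occurrence, whose complement has a polynomial-size d-wDNNF?
\end{question}

\section{Conclusion}

Validity, which determinism makes tractable for decomposable circuits, is coNP-complete for deterministic weakly decomposable circuits. The same holds for deciding whether the corresponding monotone arithmetic circuits have full support. When determinism is witnessed by clauses, the problem is tractable with two literals and hard with three. The hardness comes from the ability of d-wDNNF to complement any CNF once its variables have been repeated. Without repetition, the same task can require size $2^{\Omega(n)}$. Equivalence testing in the tractable cases, and the number of copies that is really needed, remain open.

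\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
If some $F_i$ implies $c$, then so does the conjunction. Otherwise, choose for each $i$ a model $a_i$ of $F_i\land\neg c$, and define an assignment $a$ as follows. On the variables of $c$, it falsifies $c$. Any other variable that appears in several $F_i$ gets the value that makes its only literal true. Any other variable that appears in a single $F_i$ gets its value from $a_i$. In passing from $a_i$ to $a$, no literal appearing in $F_i$ changes from true to false. An NNF is monotone in its literals, so $a$ satisfies every $F_i$, and it falsifies $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Include each edge independently with probability $p=d/n$, where $n\ge2d$. By Markov's inequality, there are at most $dn$ edges with probability at least $1/2$.

Fix disjoint sets $A$ and $B$ of size $r\ge n/300$. The entries of the $A\times B$ submatrix are independent. In a subspace of $\mathbb F_2^r$ of dimension less than $r/2$, fewer than $r/2$ coordinates determine all the others. Each entry takes any prescribed value with probability at most $1-p$. So a random row lies in such a subspace with probability at most $(1-p)^{r/2}$.

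Call a row \emph{bad} if the preceding rows span a space of dimension less than $r/2$ that contains it. If the rank is less than $r/2$, then more than $r/2$ rows are bad. Revealing the rows in order, we see that all rows in a given set of more than $r/2$ rows are bad with probability at most
\[
(1-p)^{r^2/4}\le e^{-dn/(4\cdot300^2)}=e^{-2n}.
\]
There are at most $3^n$ choices for $(A,B)$ and at most $2^n$ for the set of rows. Since $6^ne^{-2n}$ tends to $0$, a suitable graph exists for all large $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lindsey}]
Let $J$ be the $A\times B$ submatrix of the adjacency matrix. By Lemma~\ref{lem:graph}, applied to a largest square submatrix, $J$ has rank at least $r/2$. Write a model of $T$ as $(x,y)\in\mathbb F_2^A\times\mathbb F_2^B$. On these models, $Q$ is the sum of $x^{\top}Jy$, a function of $x$ and a function of $y$. We absorb the signs of the last two into $\alpha$ and $\beta$. By the Cauchy--Schwarz inequality, for uniform and independent $x$, $y$ and $y'$,
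\begin{align*}
\Bigl|\mathbb E_{x,y}\,\alpha(x)\beta(y)(-1)^{x^{\top}Jy}\Bigr|^2
&\le\mathbb E_x\Bigl|\mathbb E_y\,\beta(y)(-1)^{x^{\top}Jy}\Bigr|^2\\
&=\mathbb E_{y,y'}\,\beta(y)\overline{\beta(y')}\,[J(y+y')=0]\ \le\ 2^{-r/2}.
\end{align*}
The lemma follows because the models of $T$ make up a $2^{-|\var(T)|}$ fraction of all assignments.
\end{proof}

\end{document}
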